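# The typical maximal monotone extension of a monotone operator in finite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be a monotone operator on $\mathbb R^n$ whose monotone polar has nonempty interior. We show that one of its many maximal monotone extensions is typical. Draw $N$ independent points from a positive, strictly log-concave density on $\mathbb R^n\times\mathbb R^n$, and consider the subsets of the sample that can be added to $A$ without losing monotonicity. Almost surely, as $N\to\infty$, all but a vanishing fraction of these subsets, including all the largest ones, force every maximal monotone extension to be close to one deterministic operator. This operator is the unique extension of $A$ of greatest weighted volume. Every monotone operator on $\mathbb R^n$ with more than one maximal monotone extension reduces to this case on a quotient space. For $A=\emptyset$ and a product density, under continuity, decay and support conditions, the largest monotone subsets converge to Brenier's optimal transport plan.

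**Key words:** monotone operators, maximal monotone extensions, monotone polar, Ulam's problem, optimal transport.

**Mathematics Subject Classification (2020):** 47H05, 60D05, 49Q22.

## 1 Introduction and Motivation

Let $A$ be a monotone subset of $Z:=\mathbb R^n\times\mathbb R^n$, that is, a set any two of whose points are in the relation

$$(x,x^*)\ \mu\ (y,y^*)\iff\langle x-y,x^*-y^*\rangle\ge0 .$$

Its *monotone polar* $A^\mu$ consists of the points related to every point of $A$, and $\mathbf M(A)$ denotes the family of its maximal monotone extensions. Building on Fitzpatrick's convex representation [14], Martínez-Legaz and Svaiter [22] showed that the union of this family is $A^\mu$ and that its intersection is the representable closure of $A$. They also characterized the *pre-maximal* sets, for which $\mathbf M(A)$ has a single member. Their motivation was the sum of two maximal monotone operators, whose regularization is unambiguous when the sum is pre-maximal. The infinite dimensional case was studied further in [8].

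These results do not say which extension to prefer when there are several. Particular extensions were constructed by Crouzeix, Ocaña Anaya and Sosa [10] and by Bauschke and Wang [5]. We ask instead what *most* monotone extensions of $A$ look like. Let $z_1,z_2,\dots$ be independent points of $Z$ with density $\rho$, and put

$$\mathcal S_N:=\{S\subset\{z_1,\dots,z_N\}\mid A\cup S\text{ is monotone}\}.\tag{1}$$

Our main result is Theorem 17 (Section 5). Suppose that $A^\mu$ has nonempty interior and that $\rho$ is positive and strictly log-concave, for instance Gaussian. Then there is an operator $E(A)\in\mathbf M(A)$, depending only on $A$ and $\rho$, with the following property. Almost surely, for each neighborhood $\mathcal U$ of $E(A)$ there is $\delta>0$ such that, for large $N$,

$$\mathbf M(A\cup S)\subset\mathcal U$$

for all $S\in\mathcal S_N$ except a fraction at most $2^{-\delta\sqrt N}$, and for all largest $S\in\mathcal S_N$. The operator $E(A)$ is the only member of $\mathbf M(A)$ that maximizes a volume $V$, which for a smooth single-valued operator is

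$$V(T)=\int\sqrt{\rho(x,T(x))\,\det\tfrac12\big(DT(x)+DT(x)^\top\big)}\;dx .$$

By Proposition 4, the hypothesis on $A^\mu$ can be arranged on a quotient space whenever $A$ is not pre-maximal.

For $n=1$ and $A=\emptyset$, the study of (1) is Ulam's problem on increasing subsequences. Their maximal length was found by Hammersley [15], Logan and Shepp [21] and Vershik and Kerov [26]. Their number was studied by Lifschitz and Pittel [20], and the limit curves for nonuniform densities by Deuschel and Zeitouni [11]. Related limit shapes for antichains, which are hypersurfaces, appear in [3, 12]. Section 4 follows the scheme of [15, 11], namely superadditivity followed by localization.

The functional $V$ is a weighted volume for the indefinite metric given by the duality product. Its Dirichlet problem without weight, on bounded domains, was solved by Bartnik and Simon [4] in codimension one, and by Li [19] in any codimension for smooth acausal data. Our uniqueness theorem (Section 3) is global and assumes no regularity of $A$. Its proof uses no differential equation. We match the conflicting points of two extensions by a partial transport, as in [9], and move each point by an amount read off from the dual potentials. The gain in volume is estimated in the spirit of McCann's displacement convexity [24].

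In Section 6 we take $A=\emptyset$ and a product density. The calibration of Warren [28] and of Kim, McCann and Warren [17] then identifies the limit with Brenier's plan, although only pairwise monotonicity is imposed on the sample.

## 2 Basic Definitions and Results

For $z=(x,x^*)\in Z$ put $\pi(z):=\langle x,x^*\rangle$, and let $\beta$ be the symmetric bilinear form with $\beta(z,z)=\pi(z)$. We write $z=[u,v]$ in the coordinates $u=(x+x^*)/2$, $v=(x-x^*)/2$, so that

$$\pi(z)=|u|^2-|v|^2,\qquad |z|^2:=|u|^2+|v|^2 .$$

Lebesgue measure on $Z$ means $dx\,dx^*=2^n\,du\,dv$. A *motion* is an affine map whose linear part preserves $\pi$. Motions preserve the relation $\mu$ and Lebesgue measure. We use freely the standard facts on Lipschitz maps and differentiation in [13].

By Minty's theorem [25], the maximal monotone sets $T$ are the graphs $\{[u,F_T(u)]\}$ of the nonexpansive maps $F_T:\mathbb R^n\to\mathbb R^n$. We topologize them by locally uniform convergence of $F_T$, which is the usual graph convergence. Then $\mathbf M(A)$ is closed, and the sets $T$ that meet a given compact subset of $Z$ form a compact family.

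The Fitzpatrick function of $A$ is the convex function

$$\varphi_A(z):=\sup_{z'\in A}\big(2\beta(z,z')-\pi(z')\big)=\pi(z)-\inf_{z'\in A}\pi(z-z') .$$

Thus $A^\mu=\{\varphi_A\le\pi\}$. We put $\operatorname{ed}(\varphi_A):=\{\varphi_A<+\infty\}$. The *representable closure* $\operatorname{cl}_{\mathcal R}(A)$ is the smallest set containing $A$ of the form $\{h=\pi\}$, with $h\ge\pi$ convex and lower semicontinuous. By [22, Proposition 40], for monotone $A$,

$$A\text{ is pre-maximal}\iff A^\mu\text{ is monotone}\iff\varphi_A\ge\pi\iff\operatorname{cl}_{\mathcal R}(A)\text{ is maximal monotone}.\tag{2}$$

**Definition 1** *Let $T$ be maximal monotone. A point $[u,F_T(u)]$ is regular for $T$ if $F_T$ is differentiable at $u$ and $\|DF_T(u)\|<1$. The volume of a Borel set $C\subset T$ is*

$$\operatorname{vol}(C):=\int_{u(C)}\sqrt{\det(I-DF_T^\top DF_T)}\;du .$$

The volume is concentrated on the regular points. It does not depend on the choice of $T\supset C$, because two Lipschitz maps have the same derivative almost everywhere on the set where they agree.

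**Lemma 2** *Let $z$ be regular for $T$. There is $\eta>0$ such that*

$$\pi(z-z')\ge\eta\min\{|z-z'|^2,|z-z'|\},\qquad\forall z'\in T.\tag{3}$$

*If $A\subset T$, then $z\in\operatorname{int}\operatorname{ed}(\varphi_A)$. If moreover $z\notin\overline A$, then $z\in\operatorname{int}A^\mu$.*

**Proof.** Let $z=[u,F_T(u)]$. There are $k<1$ and $r>0$ such that $|F_T(u')-F_T(u)|\le k|u'-u|$ when $|u'-u|\le r$. By nonexpansiveness along rays, for every $u'$,

$$|F_T(u')-F_T(u)|\le|u'-u|-(1-k)\min\{|u'-u|,r\},$$

and (3) follows. With $s=|z-z'|$ we get

$$\pi(z+y-z')\ge\eta\min\{s^2,s\}-2|y|s-|y|^2 .$$

For $|y|\le\eta/2$ the right side is bounded below in $s$. If $s$ is bounded away from $0$, it is positive for all small $y$, uniformly in $s$. ■

**Proposition 3** *Let $A$ be monotone, with $\operatorname{int}\operatorname{ed}(\varphi_A)\ne\emptyset$. Then $A$ is pre-maximal if and only if $\operatorname{int}A^\mu=\emptyset$.*

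**Proof.** We may assume $A\ne\emptyset$. If $A$ is pre-maximal, then $A^\mu$ is monotone and so has empty interior. Otherwise (2) gives a point $z$ with $\varphi_A(z)<\pi(z)$. By convexity, this inequality persists when $z$ is moved slightly toward an interior point of $\operatorname{ed}(\varphi_A)$. The new point is interior to $\operatorname{ed}(\varphi_A)$, so $\varphi_A$ is continuous there, and a neighborhood of it lies in $A^\mu$. ■

The next proposition shows that it is enough to study sets whose polar has interior points. The empty set is one of them, and any other set can be translated so as to contain the origin.

**Proposition 4** *Let $A$ be monotone and not pre-maximal, with $0\in A$. Let $Y$ be the linear span of $\operatorname{ed}(\varphi_A)$ and $Y^\perp$ its $\beta$-orthogonal. Then $Y^\perp\subset Y$, and $(Y/Y^\perp,\pi)$ is isomorphic to $\mathbb R^k\times\mathbb R^k$ with its duality product, for some $k\geq1$. The image $\tilde A$ of $A$ satisfies $\operatorname{int}\tilde A^\mu\ne\emptyset$, and the members of $\mathbf M(A)$ are the preimages of those of $\mathbf M(\tilde A)$.*

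**Proof.** We have $A\subset A^\mu\subset Y$. If $y\in Y^\perp$, then $\varphi_A(y)=\varphi_A(0)=0$, so $y\in Y$. Hence $\beta$ vanishes on $Y^\perp$ and induces on the quotient a nondegenerate form of signature $(k,k)$, with $k=n-\dim Y^\perp$.

Every monotone extension of $A$ lies in $Y$, where the relation $\mu$ depends only on classes modulo $Y^\perp$. This gives the assertion on $\mathbf M(A)$. In particular, $\tilde A$ is not pre-maximal and $k\ge1$. Finally, $\varphi_A|_Y$ induces $\varphi_{\tilde A}$, so the convex set $\operatorname{ed}(\varphi_{\tilde A})$ contains $0$ and spans the quotient. Proposition 3 applies. ■

Taking the closure of $A$ changes neither $A^\mu$ nor $\mathbf M(A)$. From now on, **$A$ is closed and monotone**, and possibly empty.

**Definition 5** *A Borel probability density $\rho$ on $Z$ is admissible if $\rho(z)\le Ce^{-\alpha|z|}$ for some $C,\alpha>0$, and $\rho$ is continuous at $\operatorname{vol}$-almost every point of every maximal monotone set. We then define*

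$$V(C):=\int_C\sqrt\rho\;d\!\operatorname{vol},\qquad d(A):=\sup_{T\in\mathbf M(A)}V(T\setminus A).$$

*For $T\in\mathbf M(A)$, let $m_T$ be the restriction of the measure $V$ to $T\setminus A$. We call $T$ optimal if $V(T\setminus A)=d(A)$.*

The decay of $\rho$ implies that $d(A)<\infty$ and that $m_T$ has finite moments. An optimal extension is the same as a maximizer of $V$ on $\mathbf M(A)$. Positive log-concave densities are admissible.

## 3 Uniqueness of Optimal Extensions

Throughout this section, $\rho$ is positive and $\log\rho$ is strictly concave. We first match the conflicting points of two measures. The device of adding a point is taken from [9].

**Lemma 6** *Let $m_0,m_1$ be finite measures on $Z$ with finite second moments. There are Borel functions $a,b:Z\to[0,+\infty]$, finite $m_0$-a.e. and $m_1$-a.e. respectively, and a measure $\gamma$ on $Z\times Z$ with marginals $\gamma_i\le m_i$, such that*

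1. *$e(p,q):=\pi(p-q)+a(p)+b(q)\ge0$ everywhere, with equality $\gamma$-a.e.;*
2. *$\gamma_0=m_0$ on $\{a>0\}$, and $\gamma_1=m_1$ on $\{b>0\}$.*

**Proof.** Add an isolated point $*$ to $Z$, and give it the mass $m_1(Z)+1$ for $m_0$ and $m_0(Z)+1$ for $m_1$. Let the cost be $\pi(p-q)$ on $Z\times Z$, and $0$ if either argument is $*$. This cost is continuous with at most quadratic growth. By Kantorovich duality [27, Theorem 5.10], there are a coupling and Borel functions $a,b$ with values in $\mathbb R\cup\{+\infty\}$ such that the cost plus $a(p)+b(q)$ is nonnegative and vanishes almost everywhere.

The pair $(*,*)$ has mass at least $1$, so we may normalize $a(*)=b(*)=0$. Then $a,b\ge0$, and they vanish at almost all points coupled with $*$. Let $\gamma$ be the restriction of the coupling to $Z\times Z$. ■

Fix $T_0,T_1\in\mathbf M(A)$ and apply the lemma to $m_i=m_{T_i}$. Let $P_0$ be the set of regular points of $T_0$ outside $A$ at which $a$ is finite. Define $P_1$ likewise from $T_1$ and $b$. These are Borel sets of full measure. Put

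$$R:=\{p\in P_0\mid a(p)=0\},\qquad\Gamma:=\{(p,q)\in P_0\times P_1\mid e(p,q)=0,\ a(p)>0\}.$$

On $\Gamma$ define

$$\theta:=\min\Big\{\frac12,\ \frac{a(p)}{a(p)+b(q)}\Big\},\qquad w:=(1-\theta)p+\theta q,$$

and let $W:=w(\Gamma)$. So the points of $R$ stay in place, and the other points move toward their partners.

**Lemma 7** *The map $w$ is injective, the sets $A$, $R$, $W$ are pairwise disjoint, and their union is monotone. For $(p,q),(p',q')\in\Gamma$ one has $\beta(p-p',q-q')\ge0$ and*

$$\begin{aligned}\pi(w-w')\ge{}&(1-\theta)(1-\theta')\,\pi(p-p')+\theta\theta'\,\pi(q-q')\\&+2\min\{(1-\theta)\theta',\theta(1-\theta')\}\,\beta(p-p',q-q').\end{aligned}\tag{4}$$

**Proof.** On $\Gamma$ we have $\pi(p-q)=-a(p)-b(q)<0$. Hence, for every $z\in Z$,

$$\pi(w-z)=(1-\theta)\pi(p-z)+\theta\pi(q-z)+\theta(1-\theta)\big(a(p)+b(q)\big).\tag{5}$$

This is positive for $z\in A$. Put $s:=(1-\theta)a(p)-\theta b(q)$. By the choice of $\theta$, we have $s\ge0$, and $s>0$ implies $\theta=1/2$. For $z\in R$, (5) becomes

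$$\pi(w-z)=(1-\theta)\pi(p-z)+\theta e(z,q)+\theta s,$$

which is positive by (3), since $p\ne z$.

Applying (5) twice gives

$$\begin{aligned}\pi(w-w')={}&(1-\theta)(1-\theta')\pi(p-p')+\theta\theta'\pi(q-q')\\&+(1-\theta)\theta'e(p,q')+\theta(1-\theta')e(p',q)+(\theta-\theta')(s-s').\end{aligned}$$

The last term is nonnegative, because $s>s'$ implies $\theta=1/2\ge\theta'$. Moreover,

$$0\le e(p,q')+e(p',q)=2\beta(p-p',q-q').$$

This proves (4). By (3), the right side of (4) is positive when $(p,q)\ne(p',q')$. Since $A\cup R\subset T_0$, all the assertions follow. ■

The set $W$ is Borel, as the image of a Borel set under an injective Borel map.

**Lemma 8** *One has*

$$V(W)\ge\int_\Gamma\Big(\frac{\rho(w)}{\rho(p)^{1-\theta}\rho(q)^\theta}\Big)^{1/2}d\gamma .$$

**Proof.** For fixed $\eta$, the points of $T_i$ that satisfy (3) form a closed set. Hence, by Lusin's theorem, $\gamma$-almost all of $\Gamma$ is a countable disjoint union of compact sets $\Gamma'$, on each of which $\theta$ is continuous and, for some $\eta>0$,

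$$\pi(p-p')\ge\eta|p-p'|^2,\qquad\pi(q-q')\ge\eta|q-q'|^2 .$$

As $w$ is injective, it suffices to treat one such $\Gamma'$.

Let $t=u(w)$, and let $K$ be the compact set of values of $t$ on $\Gamma'$. Since $|t-t'|^2\ge\pi(w-w')$, inequality (4) shows that $p$, $q$ and $w$ are Lipschitz functions of $t\in K$. Extend them to Lipschitz maps on $\mathbb R^n$. Fix a density point $t$ of $K$ at which all three are differentiable, and consider the bilinear forms

$$G:=\beta(Dw\,\cdot,Dw\,\cdot),\quad G_0:=\beta(Dp\,\cdot,Dp\,\cdot),\quad G_1:=\beta(Dq\,\cdot,Dq\,\cdot),\quad H:=\beta(Dp\,\cdot,Dq\,\cdot).$$

Every $\xi\in\mathbb R^n$ is the limit, as $r\to0$, of $(t_r-t)/r$ for some $t_r\in K$. So, as quadratic forms, $G_0,G_1,H\ge0$ and, by (4),

$$G\ge(1-\theta)^2G_0+2\theta(1-\theta)H+\theta^2G_1.\tag{6}$$

We claim that $H$ is symmetric. For a finite cycle $(p_i,q_i)$ in $\Gamma'$,

$$2\sum_i\beta\big(p_i-p_{i+1},\,q_i-q(t)\big)=\sum_ie(p_{i+1},q_i)\ge0 .$$

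Passing to the limit as above, $\sum_iH(\xi_i-\xi_{i+1},\xi_i)\ge0$ for every finite cycle $(\xi_i)$ in $\mathbb R^n$. Finer and finer cycles on the closed curve $\xi\cos\tau+\zeta\sin\tau$ give $H(\xi,\zeta)\ge H(\zeta,\xi)$. Exchanging $\xi$ and $\zeta$ proves the claim.

Since $p(t)$ and $q(t)$ are regular, $Dp=[U_0,L_0U_0]$ and $Dq=[U_1,L_1U_1]$, where $L_i$ is the derivative of $F_{T_i}$ and $\|L_i\|<1$. Thus

$$G_i=U_i^\top(I-L_i^\top L_i)U_i,\qquad H=U_0^\top(I-L_0^\top L_1)U_1 .$$

Hua's inequality [16] for strict contractions states that

$$\det(I-L_0^\top L_1)^2\ge\det(I-L_0^\top L_0)\det(I-L_1^\top L_1).$$

Therefore $\det H\ge(\det G_0\det G_1)^{1/2}$. The three coefficients in (6) add up to $1$, and $\log\det$ is concave on positive semidefinite matrices. Hence

$$\det G\ge(\det G_0)^{1-\theta}(\det G_1)^\theta.\tag{7}$$

Let $\gamma'$ be the image of $\gamma|_{\Gamma'}$ on $K$. For compact $J\subset K$, the bound $\gamma_0\le m_0$ and the area formula give

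$$\gamma'(J)\le V(p(J))\le\int_J\sqrt{\rho(p)\det G_0}\;dt .$$

The same holds with $q$ and $G_1$. So $\gamma'$ has a density bounded by both integrands, and hence by their weighted geometric mean. By (7),

$$d\gamma'\le\sqrt{\rho(p)^{1-\theta}\rho(q)^\theta\det G}\;dt .$$

Since $V(w(\Gamma'))=\int_K\sqrt{\rho(w)\det G}\,dt$, the lemma follows. ■

The volume does not see the degenerate part of an operator. That part is recovered by pre-maximality.

**Lemma 9** *Suppose that $\operatorname{int}A^\mu\ne\emptyset$. Then $d(A)>0$. If $T$ is optimal, then $A\cup\operatorname{supp}m_T$ is pre-maximal and its representable closure is $T$.*

**Proof.** Let $A'$ be monotone with $\operatorname{int}A'^{\,\mu}\ne\emptyset$. This interior does not meet $A'$, because $z$ and $z+[0,v]$ are unrelated for $v\neq0$. It contains a disc $\{[u,v_0]\mid|u-u_0|\le r\}$, on which $V$ is positive, and the union of $A'$ with this disc is monotone. Taking $A'=A$ gives $d(A)>0$.

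Now let $A'=A\cup\operatorname{supp}m_T$. Since $V(A'\setminus A)=d(A)$, no disc can be added, so $\operatorname{int}A'^{\,\mu}=\emptyset$. As $T$ has a regular point, Lemma 2 and Proposition 3 show that $A'$ is pre-maximal. Its representable closure is then $T$, by (2). ■

**Theorem 10** *If $\rho$ is positive and strictly log-concave and $\operatorname{int}A^\mu\ne\emptyset$, then $A$ has at most one optimal extension.*

**Proof.** Let $T_0,T_1$ be optimal. By Lemma 6, $\gamma(\Gamma)=m_0(\{a>0\})$. Suppose that this number is positive. On $\Gamma$ we have $p\ne q$ and $0<\theta<1$, so the integrand in Lemma 8 exceeds $1$. Hence

$$V(R)+V(W)>m_0(\{a=0\})+m_0(\{a>0\})=d(A).$$

By Lemma 7, any maximal monotone extension of $A\cup R\cup W$ contradicts the definition of $d(A)$. So $a=0$ $m_0$-a.e. and, by symmetry, $b=0$ $m_1$-a.e.

Item 1 of Lemma 6 and continuity now give $\pi(p-q)\ge0$ on $\operatorname{supp}m_0\times\operatorname{supp}m_1$. Thus $A\cup\operatorname{supp}m_0\cup\operatorname{supp}m_1$ is monotone. By Lemma 9, a maximal monotone extension of this set equals both $T_0$ and $T_1$. ■

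## 4 Monotone Subsets of a Random Sample

In this section $\rho$ is any admissible density. For a finite set $S\subset Z$, let $\ell_1(S)$ be the largest cardinality of a monotone subset of $S$. Let $\ell_2(S)$ be the base $2$ logarithm of the number of its monotone subsets. We write $\ell$ for either function. Both have the following properties:

(a) $\ell(S)\le\ell(S')$ if some injection $S\to S'$ sends related pairs to related pairs.

(b) $\ell(S\cup S')\le\ell(S)+\ell(S')$, with equality if $S\cap S'=\emptyset$ and $S'\subset S^\mu$.

(c) The differences $\ell(S)-\ell(S\setminus\{z\})$, $z\in S$, lie in $[0,1]$, and their sum is at most $\ell(S)$.

Only the last assertion needs comment (see also [6]). For $\ell_1$, the difference vanishes outside a fixed largest subset. For $\ell_2$, let $Y$ be the indicator vector of a uniformly chosen monotone subset. The difference at $z$ is at most the conditional entropy of $Y_z$ given the other coordinates. These conditional entropies add up to at most the entropy of $Y$, which is $\ell_2(S)$.

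A *box* is a set $B=\{[u,v]\mid u\in J,\ |v-v_0|\le h\}$, where $h>0$ and $J$ is a product of compact intervals of positive lengths $r_1,\dots,r_n$. Let $\Pi$ be a Poisson process of unit intensity on $Z$, and define

$$\|B\|:=\prod_{i=1}^n(r_i+2h),\qquad c:=\sup_B\frac{\mathbb E\,\ell(\Pi\cap B)}{\|B\|}.\tag{8}$$

We denote this constant by $c_n$ when $\ell=\ell_1$, and by $c_n'$ when $\ell=\ell_2$.

**Lemma 11** *One has $0<c_n\le c_n'<\infty$.*

**Proof.** Only finiteness needs proof. If $h\le1$, then $\mathbb E\,\ell_2(\Pi\cap B)$ is at most the measure of $B$, which is at most $C\|B\|$. Here $C$ depends only on $n$.

Let $h>1$. Cover $J$ by a rectangular array of $M\le\|B\|$ unit cubes, ordered so that consecutive cubes share a face. A monotone subset of $B$ lies on the graph of a nonexpansive map with values in the ball $|v-v_0|\le h$. Record the integer parts of the coordinates of this map at the centers of the cubes. There are at most $(2h+2)^n3^{nM}\le2^n\|B\|3^{nM}$ possible records. Over $J$, all graphs with a given record lie in one set of measure at most $CM$. Therefore

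$$\mathbb E\,2^{\ell_2(\Pi\cap B)}\le2^n\|B\|\,3^{nM}e^{CM},$$

and Jensen's inequality completes the proof. ■

Let $\Pi_t$ be a Poisson process of intensity $t\rho$. For Borel $U\subset Z$, let $\Theta^+(U)$ and $\Theta^-(U)$ be the upper and lower limits of $t^{-1/2}\,\mathbb E\,\ell(\Pi_t\cap U)$ as $t\to\infty$. If $U$ lies in the image of a box $B$ under a motion, then (a), (8) and a dilation give, for every $t$,

$$\mathbb E\,\ell(\Pi_t\cap U)\le c\,\big(t\sup\nolimits_U\rho\big)^{1/2}\|B\|.\tag{9}$$

The left side is countably subadditive in $U$. Summing over the shells $k\le|z|<k+1$, we obtain

$$\mathbb E\,\ell(\Pi_t)\le C\sqrt t,\qquad\lim_{r\to\infty}\Theta^+(\{|z|>r\})=0.\tag{10}$$

**Lemma 12** *For each Borel $U\subset Z$, the upper and lower limits of $N^{-1/2}\ell(\{z_1,\dots,z_N\}\cap U)$ are almost surely $\Theta^+(U)$ and $\Theta^-(U)$.*

**Proof.** Realize $\Pi_t$ as $\{z_1,\dots,z_{N(t)}\}$, where $N(t)$ is an independent Poisson counting process of rate one. Put $S_t=\Pi_t\cap U$. The Poincaré inequality and the Mecke equation for Poisson processes [18], followed by (c) and (10), give

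$$\operatorname{Var}\ell(S_t)\le\mathbb E\sum_{z\in S_t}\big(\ell(S_t)-\ell(S_t\setminus\{z\})\big)^2\le C\sqrt t .$$

By Chebyshev's inequality and the Borel–Cantelli lemma, $\ell(S_t)-\mathbb E\,\ell(S_t)=o(\sqrt t)$ almost surely along $t=k^4$. Both terms are nondecreasing in $t$. The assertion follows, since $(k+1)^4/k^4\to1$ and $N(t)/t\to1$. ■

**Lemma 13** *Let $L$ be an $n\times n$ matrix with singular values $s_i\le1$. Let $Q_r$ be the closed cube of side $r$, centered at $0$, with edges along right singular vectors of $L$. Put $P_r:=\{[u,Lu]\mid u\in Q_r\}$.*

1. *For every $\delta>0$, a linear motion maps each $P_r$ into the interior of the box centered at $0$ with $r_i=r(\sqrt{1-s_i^2}+2\delta)$ and $h=\sqrt n\,\delta r$.*
2. *If $\|L\|<1$, a linear motion maps each $P_r$ onto $\{[u,0]\mid u\in J_r\}$, where $J_r$ is a rectangle of measure $r^n\sqrt{\det(I-L^\top L)}$.*

**Proof.** Orthogonal changes of $u$ and of $v$ are motions, so we may take $L=\operatorname{diag}(s_i)$. In the plane $(u_i,v_i)$, use the hyperbolic rotation that sends $(1,s_i)$ to $(\sqrt{1-s_i^2},0)$ if $s_i<1$, and to $(\delta,\delta)$ if $s_i=1$. ■

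In the next two proofs, $F=F_T$, and $j$ denotes the bounded density of $m_T$ in the variable $u$. Thus $j=0$ on $u(A)$, and $j=\sqrt{\rho\,\det(I-DF^\top DF)}$ elsewhere.

**Proposition 14** *Let $T\in\mathbf M(A)$, let $C\subset T$ be closed, and let $\varepsilon>0$. There is an open set $U\supset C$ with compact complement such that*

$$\Theta^+(U\cap A^\mu)\le c\,m_T(C)+\varepsilon .$$

**Proof.** For compact $K\subset\mathbb R^n$, let $\psi(K)$ be the infimum of $\Theta^+(U\cap A^\mu)$ over all open sets $U$ containing the graph of $F|_K$. By (10), it suffices to prove that $\psi(K)\le c\int_Kj$. The function $\psi$ is monotone and finitely subadditive. By (9), $\psi(Q)\le C_0|Q|$ for all cubes $Q$, with a constant $C_0$.

Let $F$ be differentiable at $u_0$. Let $Q_r$ be the cubes of Lemma 13 for $L=DF(u_0)$, now centered at $u_0$. We claim that, for almost every $u_0$,

$$\limsup_{r\to0}r^{-n}\psi(Q_r)\le c\,j(u_0).\tag{11}$$

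Suppose first that $u_0\notin u(A)$. The graph over $Q_r$ is within $o(r)$ of its tangent plane. So, for small $r$, a motion maps it into the interior of the box in item 1 of Lemma 13. Apply (9), and let $r\to0$ and then $\delta\to0$. This gives (11) if $\|L\|=1$ or if $\rho$ is continuous at $[u_0,F(u_0)]$. By admissibility, one of these holds for almost every $u_0$.

Suppose next that $u_0$ is a density point of the closed set $u(A)$. The part of $A^\mu$ over $u(A)$ is $A$ itself, which has Lebesgue measure zero. Decompose the complement of $u(A)$ into Whitney cubes $Q$, with

$$\operatorname{diam}Q\le\operatorname{dist}(Q,u(A))\le4\operatorname{diam}Q .$$

The relation with a nearest point of $A$ confines the part of $A^\mu$ over $Q$ to a box with base $Q$ and $h=5\operatorname{diam}Q$. The Whitney cubes that meet the ball $|u-u_0|<\sqrt n\,r$ lie in the ball of twice that radius and outside $u(A)$. Their total measure is therefore $o(r^n)$. Summing (9) over them gives $\psi(Q_r)=o(r^n)$, and (11) is proved.

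Fix $\delta>0$ and an open set $O\supset K$ with $|O\setminus K|<\delta$. By (11) and Lebesgue's differentiation theorem, the cubes $Q\subset O$ with $\psi(Q)\le c\int_Qj+\delta|Q|$ form a Vitali cover of almost all of $K$. Choose finitely many disjoint ones whose interiors cover $K$ up to measure less than $\delta$. Cover the compact remainder by finitely many cubes of total measure less than $2\delta$. Then

$$\psi(K)\le c\int_Oj+\delta|O|+2C_0\delta ,$$

and we let $\delta\to0$. ■

**Proposition 15** *One has $\Theta^-(A^\mu)\ge c\,d(A)$.*

**Proof.** We begin with the flat case. Let $B_0$ be a box with base $J$, and let $\Pi^t$ be a Poisson process of constant intensity $t$. Horizontal translates of a box $B$, spaced by $r_i+2h$ in the $i$-th direction, are disjoint. Points in different translates are related, since their difference has $|u|\ge2h\ge|v|$. After a dilation by $t^{-1/2n}$, the box $B_0$ contains $(1+o(1))\sqrt t\,|J|/\|B\|$ such translates. By (a), (b) and (8),

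$$\liminf_{t\to\infty}t^{-1/2}\,\mathbb E\,\ell(\Pi^t\cap B_0)\ge c\,|J|.\tag{12}$$

Now let $T\in\mathbf M(A)$ and $\varepsilon>0$. By the $C^1$ approximation theorem for Lipschitz maps, there are a compact set $K\subset\mathbb R^n\setminus u(A)$ and a $C^1$ map $\tilde F$ with the following properties:

- $\int_Kj\ge V(T\setminus A)-\varepsilon$;
- $\tilde F=F$ and $D\tilde F=DF$ on $K$;
- the points of $T$ over $K$ are regular, and $\rho$ is continuous and positive at them.

Write $\Sigma(Q)$ for the graph of $\tilde F$ over $Q$. There is an open set $O\supset K$ such that $\Sigma(O)\subset\operatorname{int}A^\mu$ and $\pi(z-z')>0$ for distinct $z,z'\in\Sigma(O)$. The first property follows from Lemma 2. If the second failed for all $O$, offending pairs would converge to a pair of points over $K$. Distinct limits contradict (3), and equal limits contradict $\|D\tilde F\|<1$ near $K$.

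Fix $k\in(0,1)$ and $u_0\in K$, and translate so that $[u_0,F(u_0)]=0$. Let $L=DF(u_0)$, and let $\Lambda$ be the motion in item 2 of Lemma 13. Define

$$\Phi:=\Psi\circ\Lambda^{-1}\circ H_k,\qquad H_k[u,v]:=[u,kv],\qquad\Psi[u,v]:=[u,v+\tilde F(u)-Lu].$$

The homeomorphism $\Phi$ multiplies Lebesgue measure by $k^n$ and maps $\{[u,0]\mid u\in J_r\}$ onto $\Sigma(Q_r)$.

The linear map $\Lambda^{-1}H_k$ sends the cone $\{\pi\ge0\}$ into a cone $\{\pi(z)\ge\eta|z|^2\}$ with $\eta>0$. The Lipschitz constant of $\Psi-\mathrm{id}$ is arbitrarily small near $0$. So there is a neighborhood of $0$ on which $\Phi$ sends related pairs to related pairs and $\rho\circ\Phi\ge k\rho(0)$. There $\Phi^{-1}(\Pi_t)$ has intensity at least $tk^{n+1}\rho(0)$.

Apply (a) and (12) to thin boxes over $J_r$. For all small $r$ and every open $U\supset\Sigma(Q_r)$, we obtain

$$\Theta^-(U)\ge c\,k^{(n+1)/2}j(u_0)\,r^n .$$

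If $u_0$ is a Lebesgue point of $j$, the right side is at least $c\,k^{n+2}\int_{Q_r}j$ for small $r$.

By Vitali's theorem, finitely many disjoint cubes $Q^i\subset O$ of this kind satisfy $\sum_i\int_{Q^i}j\ge\int_Kj-\varepsilon$. The compact sets $\Sigma(Q^i)$ have neighborhoods $U_i\subset A^\mu$ such that $\pi(z-z')>0$ whenever $z,z'$ lie in two different ones. By (a) and (b),

$$\Theta^-(A^\mu)\ge\sum_i\Theta^-(U_i)\ge c\,k^{n+2}\big(V(T\setminus A)-2\varepsilon\big).$$

Let $k\to1$ and $\varepsilon\to0$, and take the supremum over $T$. ■

## 5 The Typical Extension

We first treat arbitrary admissible densities. Recall the family $\mathcal S_N$ from (1).

**Theorem 16** *Let $\rho$ be admissible. Then $A$ has an optimal extension, and almost surely the following hold.*

1. *As $N\to\infty$,*
$$\frac{\max_{S\in\mathcal S_N}\#S}{\sqrt N}\to c_n\,d(A),\qquad\frac{\log_2\#\mathcal S_N}{\sqrt N}\to c_n'\,d(A).$$
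2. *Suppose that $d(A)>0$. For each open $\mathcal U\subset\mathbf M(A)$ containing all optimal extensions there is $\delta>0$ such that, for large $N$, the inclusion $\mathbf M(A\cup S)\subset\mathcal U$ holds for all largest $S\in\mathcal S_N$, and for all $S\in\mathcal S_N$ except a fraction at most $2^{-\delta\sqrt N}$.*
3. *Suppose that $d(A)>0$ and that $m_T=m$ is the same for all optimal $T$. Then, for any choice of largest sets $S_N\in\mathcal S_N$, the measures $N^{-1/2}\sum_{z\in S_N}\delta_z$ converge weakly to $c_nm$.*

**Proof.** Let $\mathcal O$ be the countable family of complements of finite unions of closed balls with rational centers and radii, including $Z$ itself. By compactness, the set $U$ in Proposition 14 can be taken in $\mathcal O$. We work on the event of probability one on which Lemma 12 holds for $\ell_1$, $\ell_2$ and all the sets $U\cap A^\mu$ with $U\in\mathcal O$. Note that $\mathcal S_N$ is the family of monotone subsets of $\{z_1,\dots,z_N\}\cap A^\mu$.

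Let $\mathcal C\subset\mathbf M(A)$ be closed, and let $d>0$ satisfy $V(T\setminus A)<d$ for every $T\in\mathcal C$. By (10), some $U_0\in\mathcal O$ has $\Theta^+(U_0\cap A^\mu)<cd$. The members of $\mathcal C$ not contained in $U_0$ form a compact family. By Proposition 14, each of them lies in some $U\in\mathcal O$ with $\Theta^+(U\cap A^\mu)<cd$, and the condition $T\subset U$ is open. So there are finitely many such sets $U$, including $U_0$, with every member of $\mathcal C$ contained in one of them.

Let $\mathcal S_N(\mathcal C)$ consist of the $S\in\mathcal S_N$ that lie in some member of $\mathcal C$. It follows that

$$\limsup_{N\to\infty}\frac{\max_{S\in\mathcal S_N(\mathcal C)}\#S}{\sqrt N}<c_nd,\qquad\limsup_{N\to\infty}\frac{\log_2\#\mathcal S_N(\mathcal C)}{\sqrt N}<c_n'd.\tag{13}$$

Take $\mathcal C=\mathbf M(A)$ and any $d>d(A)$. Together with Proposition 15, this proves item 1. If there were no optimal extension, then $d(A)$ would be positive and we could take $d=d(A)$, contradicting item 1. For item 2, take $\mathcal C=\mathbf M(A)\setminus\mathcal U$ and $d=d(A)$, and compare (13) with item 1.

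For item 3, choose $T_N\in\mathbf M(A\cup S_N)$, and take $U_0$ as above for $\ell_1$ and $d=d(A)$. By item 1, $S_N\not\subset U_0$ for large $N$. Hence every subsequence of $(T_N)$ has a further subsequence that converges to some $T\in\mathbf M(A)$.

Let $C\subset Z$ be closed, and let $U\in\mathcal O$ contain $T\cap C$. The compact set $C\setminus U$ misses $T$, so it misses $T_N$ for large $N$ in the subsequence. Proposition 14 gives, along the subsequence,

$$\limsup N^{-1/2}\,\#(S_N\cap C)\le c_n\,m_T(C).$$

With $C=Z$, this shows that $T$ is optimal, so $m_T=m$. The total masses converge by item 1, and the portmanteau theorem gives weak convergence to $c_nm$. The limit does not depend on the subsequence. ■

**Theorem 17** *Let $A\subset\mathbb R^n\times\mathbb R^n$ be closed and monotone, with $\operatorname{int}A^\mu\ne\emptyset$, and let $\rho$ be a positive, strictly log-concave probability density. Then $V$ has exactly one maximizer $E(A)$ on $\mathbf M(A)$, and*

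$$E(A)=\operatorname{cl}_{\mathcal R}\big(A\cup\operatorname{supp}m_{E(A)}\big).$$

*Almost surely, the following hold.*

1. *For every neighborhood $\mathcal U$ of $E(A)$ there is $\delta>0$ such that, for large $N$, the fraction of sets $S\in\mathcal S_N$ with $\mathbf M(A\cup S)\not\subset\mathcal U$ is at most $2^{-\delta\sqrt N}$.*
2. *For any choice of largest sets $S_N\in\mathcal S_N$ and of $T_N\in\mathbf M(A\cup S_N)$,*
$$T_N\to E(A),\qquad\frac1{\sqrt N}\sum_{z\in S_N}\delta_z\to c_n\,m_{E(A)}\ \text{ weakly}.$$

**Proof.** By Lemma 9, $d(A)>0$. An optimal extension exists by Theorem 16 and is unique by Theorem 10. The formula for it is in Lemma 9, and items 1 and 2 follow from Theorem 16. ■

The selection is consistent, in the sense that adding part of the selected operator to $A$ does not change it.

**Corollary 18** *Under the hypotheses of Theorem 17, let $A'$ be closed with $A\subset A'\subset E(A)$. Then either $A'$ is pre-maximal, or $\operatorname{int}A'^{\,\mu}\ne\emptyset$ and $E(A')=E(A)$.*

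**Proof.** Since $E(A)$ has a regular point, the alternative follows from Lemma 2 and Proposition 3. Moreover, $E(A)\in\mathbf M(A')\subset\mathbf M(A)$, so $E(A)$ maximizes $V$ on $\mathbf M(A')$. ■

In particular, a sum of two maximal monotone operators on $\mathbb R^n$ either is pre-maximal or has a typical maximal monotone extension once a strictly log-concave positive density is fixed, on the quotient of Proposition 4 if necessary.

## 6 Product Densities and Optimal Transport

Let $f,g$ be probability densities on $\mathbb R^n$. By the theorem of Brenier and McCann [7, 23], there is a convex function $\phi$ whose gradient maps $f\,dx$ to $g\,dx^*$, and this gradient is unique $f$-almost everywhere. *Brenier's plan* is the image of $f\,dx$ under $x\mapsto(x,\nabla\phi(x))$.

**Theorem 19** *Let $f,g$ be continuous almost everywhere and bounded by $Ce^{-\alpha|\cdot|}$, with $\alpha>0$. Suppose that $\{f>0\}$ is, up to a null set, an open convex set $\Omega$. Let $A=\emptyset$ and $\rho(x,x^*)=f(x)g(x^*)$. Then $\rho$ is admissible, $d(\emptyset)=1$, and $m_T$ is Brenier's plan for every optimal $T$.*

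*Consequently, almost surely, the largest monotone subsets of $\{z_1,\dots,z_N\}$ have $(c_n+o(1))\sqrt N$ points, and the uniform probability measures on them converge weakly to Brenier's plan.*

**Proof.** We first adapt the calibration inequality of [28, 17]. Parametrize a maximal monotone set $T$ by $x(u)=u+F_T(u)$ and $x^*(u)=u-F_T(u)$. Put $L=DF_T$ and $J_\pm=\det(I\pm L)\ge0$. The matrix $(I+L)^\top(I-L)$ has symmetric part $I-L^\top L$ and skew part $L^\top-L$. Adding a nonzero skew matrix to a positive definite one strictly increases its determinant. Hence

$$\det(I-L^\top L)\le J_+J_-,\tag{14}$$

and when $J_+J_->0$ equality holds exactly if $L$ is symmetric.

The values of $T$ are convex, so a point $u$ with $J_+(u)>0$ is the only preimage of $x(u)$. By the area formula, $\int\chi(x(u))J_+\,du\le\int\chi\,dx$ for every Borel $\chi\ge0$. The same holds for $x^*$ and $J_-$. Applied to the discontinuity sets of $f$ and $g$, together with (14), this proves admissibility. It also gives

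$$V(T)\le\int\sqrt{f(x)J_+\cdot g(x^*)J_-}\;du\le\frac12\int\big(f(x)J_++g(x^*)J_-\big)\,du\le1.\tag{15}$$

Take $T=\partial\phi$. Then $x(u)$ is the proximal map of $\phi$ at $2u$, which is a gradient, so $L$ is symmetric almost everywhere. In the parameter $u$, the area formula bounds Brenier's plan by each of the measures $f(x)J_+\,du$ and $g(x^*)J_-\,du$. As it has mass $1$, it equals both. So equality holds throughout (15), and $d(\emptyset)=1$.

Conversely, let $V(T)=1$. Then $m_T$ has density $f(x)J_+=g(x^*)J_-$, its marginals are $f$ and $g$, and $L$ is symmetric $m_T$-almost everywhere. The domain of $T$ is dense in $\Omega$, and therefore contains $\Omega$. On $\Omega$, the operator $T$ is single-valued and differentiable almost everywhere and is locally of bounded variation. Its distributional derivative has positive semidefinite symmetric part. For these facts see [2].

The absolutely continuous part of this derivative is $(I-L)(I+L)^{-1}$, which is symmetric. By Alberti's theorem [1], the density of the singular part with respect to its total variation has rank one almost everywhere. A rank one matrix with positive semidefinite symmetric part is symmetric. So the whole derivative is symmetric. As $\Omega$ is convex, $T$ agrees almost everywhere on $\Omega$ with the gradient of a convex function. By the uniqueness recalled above, $m_T$ is Brenier's plan. The last assertion follows from Theorem 16. ■

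For $n=1$ this is the classical limit theorem, and $c_1=2$ [21, 26]. We do not know $c_n$ for $n\ge2$, but it grows at least exponentially.

**Proposition 20** *One has $c_n\ge(27/16)^{n/4}/\sqrt{3n+2}$.*

**Proof.** Let $\omega_n$ be the measure of the unit ball, and let $M:=\mathbb E|v-v'|^n$ for independent uniform points $v,v'$ in it. Two unit balls whose centers are at distance $s$ intersect inside a ball of radius $(1-s^2/4)^{1/2}$. Hence

$$M\le n\int_0^2s^{2n-1}\Big(1-\frac{s^2}4\Big)^{n/2}ds=\frac{3n+2}4\,4^n\int_0^1t^n(1-t)^{n/2}dt\le\frac{3n+2}4\Big(\frac{64}{27}\Big)^{n/2}.$$

Consider a box with base $[0,r]^n$, and put $\kappa=2^n\omega_nh^n$. On average it contains $\kappa r^n$ points of $\Pi$, and at most $\frac12\kappa^32^{-n}Mr^n$ unrelated pairs. Delete one point from each such pair and let $r\to\infty$. This gives $c_n\ge\kappa-\frac12\kappa^32^{-n}M$. Now choose $h$ so that $\kappa^2=2^n/M$. ■

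**Remark 21** The convergence in Theorem 19 does not come from cyclic monotonicity of the finite sets. For a product density, $k$ given sample points are cyclically monotone with probability $1/k!$, by symmetry and the almost sure uniqueness of the optimal assignment. Since $\binom Nk/k!\le(e^2N/k^2)^k$, cyclically monotone subsets of the sample have at most $(e+o(1))\sqrt N$ points. By Proposition 20, as $N\to\infty$ a cyclically monotone subset of a largest monotone subset contains only a fraction of its points that is exponentially small in $n$.
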